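# Tight Hardness for Online Learning of Geodesically Convex Sets in Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online classification of the vertices of a known $n$-vertex graph when the positive class is *geodesically convex*, that is, closed under shortest paths. If the convex sets have VC dimension $d$, then taking convex hulls is a polynomial-time PAC learner with optimal sample complexity, and Halving makes $O(d\log n)$ mistakes in time $n^{O(d)}$. We prove that, if one-way functions exist, polynomial-time online learners cannot substantially improve on the trivial bound of $n$ mistakes. For every $\varepsilon>0$ there are bipartite graphs on which Halving makes at most $n^{\varepsilon}$ mistakes, while every polynomial-time learner, proper or not, makes $n^{1-\varepsilon}$. The same gap holds for geodesic halfspaces, on graphs where a consistent halfspace can be found in polynomial time. Hence the efficient $O(d\log n)$ mistake bound known for monophonic halfspaces has no geodesic counterpart, even when consistency checking is easy.

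## 1 Introduction

In online node classification a learner knows a graph, receives its vertices one at a time, and must predict each label before seeing it (Herbster et al., 2005). Few mistakes are possible only if the labels are related to the graph. A recent line of work assumes that the classes are *convex*, and asks which guarantees can then be obtained in time polynomial in the number $n$ of vertices (Thiessen and Gärtner, 2021, 2022; Seiffarth et al., 2023; Bressan et al., 2024, 2025; Sokolov et al., 2025).

The standard notion is geodesic convexity. A set of vertices is *geodesically convex* if it contains every shortest path between two of its members. It is a *halfspace* if its complement is convex as well. Using induced paths in place of shortest paths gives the more restrictive *monophonic* convexity.

Without limits on computation, all these classes are well understood: if the VC dimension is $d$, Halving makes $O(d\log n)$ mistakes. However, Halving may need time $n^{\Theta(d)}$, and much of the literature looks for efficient substitutes. For geodesic convexity, Thiessen and Gärtner (2022) found near-optimal ones on restricted families of graphs. For monophonic halfspaces, Bressan et al. (2024) gave a polynomial-time consistency checker and an efficient online learner on all graphs, and Bressan et al. (2025) improved the mistake bound to $O(d\log n)$.

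The known obstacle in the geodesic case is that finding a halfspace consistent with a sample is NP-hard (Seiffarth et al., 2023). This does not constrain improper learners. Nor does it apply to convex sets, where the hull of the positive examples is always a consistent hypothesis. The basic question has therefore remained open: *can geodesically convex sets be learned online in polynomial time with a near-optimal number of mistakes?* We give a negative answer, with an essentially optimal gap.

### Our Contributions

Both lower bounds assume that one-way functions exist. Let $\varepsilon>0$ be any constant.

1. For **convex sets**, we construct graphs with at most $2^{n^\varepsilon}$ convex sets on which every polynomial-time learner makes $n^{1-\varepsilon}$ mistakes (Theorem 4). The learner may be randomized and improper, and may know the order of the vertices in advance. The graphs are bipartite and have constant diameter, and their treewidth and maximum degree are at most $n^\varepsilon$. This excludes every mistake bound of the form $\mathrm{poly}(d)\,n^{1-\Omega(1)}$.

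2. For **halfspaces**, we prove the same gap on graphs of diameter three that admit a polynomial-time consistency checker (Theorem 6).

3. For comparison, we note that the difficulty disappears if the order is random, or if shortest paths are replaced by induced paths (Proposition 3).

It is not hard to make convex hulls evaluate a pseudorandom generator. The difficulty is to do so while keeping the VC dimension small. The class consists of *all* convex sets of the graph, including those that describe partial or inconsistent computations, and every auxiliary vertex is a point of the domain. So any $n^{\varepsilon}$ vertices must include one that lies in the hull of the others.

We achieve this by making every vertex carry a few parities of the keys that generated the earlier labels. Any large set of vertices then narrows down some key to a list of constant size. The hull operator decodes this list and recomputes, by cases, an earlier part of the graph. Decoding to a list, and not to a single key, is what lets us use few enough parities to reach the exponent $1-\varepsilon$.

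**Organization of the manuscript.** Sections 2 and 3 cover related work and background. Sections 4 and 5 state the learning results. Section 6 develops a system of local inference, Section 7 turns it into a graph, and Section 8 bounds the number of convex sets of that graph. The remaining proofs are in the appendix.

## 2 Further Related Work

Blum (1994) separated efficient PAC learning from efficient online learning assuming one-way functions; see also Bun (2020). We use his one-way sequences (Lemma 1). His class is designed for the separation, and its domain is exponentially large because each example contains a whole key. In our setting the learner can read the entire domain, a vertex carries only $\log n$ bits, and the class is dictated by the graph.

Other lower bounds concern learners that see the class only through an oracle (Hazan and Koren, 2016; Attias et al., 2025). When the sequence is known in advance, an oracle for empirical risk minimization gives sublinear regret (Kakade and Kalai, 2005). Wu (2026) shows that polynomially many calls to such an oracle cannot avoid $\Omega(\sqrt{T\log N})$ mistakes in $T$ rounds, for classes of size $N=2^{\lfloor T^\beta\rfloor}$ with fixed $\beta\in(0,1)$. Oracle bounds do not apply to a learner that is given the graph, and thus a full description of the class. We know of no earlier computational lower bound for improper online learning in a graph convexity.

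On the algorithmic side, Sokolov et al. (2025) learn geodesic halfspaces efficiently in minor-free graphs when the learner chooses the order. Chepoi (2024) and Nair (2026) study consistency checking in special classes. Results of Burris and Duchet, reviewed by Chepoi (2024), embed abstract convexity spaces into graphs. We need a different embedding, which controls both the size of the graph and its VC dimension.

Several ingredients have precedents. Decatur et al. (1999) spread a secret over many examples with an error-correcting code. We use the codes of Gallager (1962) and Sipser and Spielman (1996), together with an elementary erasure version of list decoding from XORs (Trevisan, 2003). Our inference rules are a form of local consistency (Feder and Vardi, 1998).

## 3 Preliminaries

Graphs are finite, simple, connected and unweighted, and logarithms are in base two. A *geodesic* is a shortest path, and $\operatorname{dist}$ denotes its length. Convexity is geodesic unless stated otherwise. We write $\mathcal C(G)$ for the convex sets of $G$, $\mathcal H(G)$ for its halfspaces, and $\operatorname{conv}(S)$ for the smallest convex set containing $S$.

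A set $S$ is shattered by $\mathcal C(G)$ if and only if $y\notin\operatorname{conv}(S\setminus\{y\})$ for all $y\in S$. A minimal generating set of a convex set has this property. Hence $|\mathcal C(G)|\le(n+1)^d$, where $d=\operatorname{VC}(\mathcal C(G))$.

In the online problem the learner receives $G$, and an unknown target set labels the vertices. In each round the learner sees a vertex, predicts its label, and is told the truth. Halving makes at most $\log|\mathcal C(G)|$ mistakes on convex targets (Littlestone, 1988). A learner is *efficient* if it is a randomized algorithm with total running time $\mathrm{poly}(n)$. Our lower bounds also allow it to receive the whole sequence of vertices in advance, as well as $\mathrm{poly}(n)$ bits of advice depending on $G$.

One-way functions are understood to be secure against polynomial-size circuits. They yield pseudorandom generators with the same security (Håstad et al., 1999). We use them only through the following lemma.

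**Lemma 1 (One-way sequences; Blum, 1994).** *Assume one-way functions exist. There is a constant $c_0$ with the following property. Let $T=T(\lambda)$ be a polynomially bounded power of two. For large $\lambda$, each seed $\sigma\in\{0,1\}^\lambda$ defines keys $\pi_0,\dots,\pi_T\in\{0,1\}^{5\lambda^2}$ such that:*

*(a) For $s<t$, a circuit of size at most $\lambda^{c_0}$, independent of $\sigma$, maps $\pi_t$ to $\pi_s$.*

*(b) For every polynomial $p$, all large $\lambda$ and all $t\in[T]$, no circuit of size $p(\lambda)$ predicts the first bit of $\pi_t$ from $\pi_{t-1}$ with probability above $2/3$ over a uniform $\sigma$.*

We also need a standard code that repairs erasures one at a time.

**Lemma 2 (Low-density codes).** *There is $\gamma\in(0,1)$ such that, for every multiple $M$ of $10$, there are $M/2$ subsets of $[M]$ of size $10$, called checks, with the following property. Every nonempty set of at most $\gamma M$ coordinates meets some check in exactly one coordinate.*

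The words with even parity on every check form a linear space of dimension at least $M/2$. After reordering the coordinates, there is thus a linear map $\operatorname{Enc}$ from $\{0,1\}^{M/2}$ into this space such that $\operatorname{Enc}(\pi)$ begins with $\pi$. Appendix A recalls the proofs of both lemmas.

## 4 Efficiently Learnable Cases

The following consequences of standard arguments put our lower bounds in context.

**Proposition 3.** *Let $d=\operatorname{VC}(\mathcal C(G))$. Each of the following is possible in polynomial time.*

*(a) Realizable PAC learning of $\mathcal C(G)$ with error $\eta$ and confidence $1-\delta$ from $O((d+\log(1/\delta))/\eta)$ examples.*

*(b) Online learning of $\mathcal C(G)$ with at most $d(1+\ln n)$ expected mistakes, when any fixed set of vertices is presented in uniformly random order.*

*(c) Online learning of monophonically convex sets, in any order, with $O(d_m^2\log n)$ mistakes, where $d_m$ is their VC dimension.*

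## 5 Online Learning

Our main result is the following.

**Theorem 4 (Convex sets are hard to learn online).** *Assume one-way functions exist, and let $\varepsilon\in(0,1)$. There is an infinite family of bipartite graphs, each with a fixed sequence of distinct vertices, such that:*

*(a) Every $n$-vertex graph $G$ in the family has diameter $O(1/\varepsilon)$. Its maximum degree, its treewidth and $\log|\mathcal C(G)|$ are at most $n^\varepsilon$.*

*(b) For every efficient learner and every sufficiently large $G$ in the family, some convex target causes at least $n^{1-\varepsilon}$ expected mistakes on the fixed sequence.*

By (a), the VC dimension and the optimal mistake bound are at most $n^\varepsilon$. Memorizing labels never costs more than $n$ mistakes, so the gap is optimal up to $\varepsilon$ in the exponents. By Proposition 3(b), shuffling the hard sequence reduces the mistakes of an efficient learner to $O(n^\varepsilon\log n)$. Some complexity assumption is needed, since Halving can be run approximately with an NP oracle (Bshouty et al., 1996).

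**Corollary 5.** *Assume one-way functions exist, and let $p,\delta>0$ be constants. No efficient learner for convex sets has expected mistake bound $O((d+\Delta+\operatorname{tw})^p\,n^{1-\delta})$ on all bipartite graphs. Here $\Delta$ is the maximum degree and $\operatorname{tw}$ the treewidth.*

This follows by taking $\varepsilon<\delta/(p+1)$. Our second result concerns halfspaces.

**Theorem 6 (A consistency checker does not suffice).** *Assume one-way functions exist, and let $\varepsilon\in(0,1)$. There is an infinite family of graphs of diameter three, each with a fixed sequence of distinct vertices, such that:*

*(a) Every $n$-vertex graph $G$ in the family has $\log|\mathcal H(G)|\le n^\varepsilon$. Given $G$ and a labeled sample, one can find a consistent halfspace, or report that none exists, in polynomial time.*

*(b) For every efficient learner and every sufficiently large $G$ in the family, some target halfspace causes at least $n^{1-\varepsilon}$ expected mistakes on the fixed sequence.*

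The graphs of Theorem 6 contain large cliques. The theorem therefore concerns bounds in terms of the VC dimension, such as that of Bressan et al. (2025), and not bounds in terms of the clique number. Both theorems are derived in Appendix C from the next three sections.

## 6 Structural Lemmas regarding Local Inference

This section shows that inferences on constantly many variables can decode a key up to a short list, and can then compute with that list.

**Parameters.** Fix the constants
$$L=\lceil10/\varepsilon\rceil,\qquad \rho=2^{-2L^3},\qquad k\in\mathbb N\text{ with }(1-\gamma)^k\le\rho/2,\qquad r=2k/\rho,\qquad \ell=2^r .$$
Note that $\ell\ge\max\{10,k+1\}$. Let $\lambda$ be a sufficiently large power of two, and set
$$M=10\lambda^2,\qquad B=\lambda^A,\qquad T=B^L,\qquad D=(\log B)/L^2 .$$
The constant $A$ is a multiple of $L^2$, chosen last, in Lemma 10. Exponents hidden in $\lambda^{O(1)}$ may depend on $L$, but never on $A$.

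**Variables and constraints.** For each *time* $t\in\{0,\dots,T\}$, introduce a block $x^t=(x^t_1,\dots,x^t_M)$ of Boolean variables, intended to hold $\operatorname{Enc}(\pi_t)$. For $s<t$, Lemma 1 gives a circuit $\Gamma_{t,s}$ of fan-in two and size $\lambda^{O(1)}$ that maps $\operatorname{Enc}(\pi_t)$ to $\operatorname{Enc}(\pi_s)$. Introduce a variable for each of its gates. The *constraints* are:

- the parity checks of Lemma 2 on every block;
- the gate equations of every $\Gamma_{t,s}$, with input $x^t$;
- the equalities between the outputs of $\Gamma_{t,s}$ and the variables of $x^s$.

Each constraint has at most ten variables, and each seed gives an assignment that satisfies them all. For a set $J$ of times, $\operatorname{Var}(J)$ consists of the blocks $x^t$ with $t\in J$ and the gates of the circuits $\Gamma_{t,s}$ with $s,t\in J$. For $\tau\in[M]^k$ write $\chi_\tau(x)=x_{\tau_1}\oplus\dots\oplus x_{\tau_k}$.

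**Facts and inferences.** A *fact over* a set $Z$ of variables is a Boolean function that depends on at most $\ell$ variables, all in $Z$. This includes the two constant functions, and $\top$ denotes the true one.

Suppose we are given some sets of variables, called *scopes*. An *inference* $F\vdash f$ consists of a nonempty set $F$ of facts and a fact $f$, subject to two conditions. All these facts are over one set $R$ of at most $2\ell$ variables contained in a scope. Moreover, every assignment to $R$ that satisfies $F$ and the constraints over $R$ also satisfies $f$.

A set $K$ of facts, each over some scope, is *closed* if $\top\in K$ and if $f\in K$ whenever $F\subseteq K$ and $F\vdash f$. A closed set may be contradictory.

Fix a closed set $K$ and a subset $Z$ of a scope. An assignment to $Z$ is *admissible* if it satisfies all facts of $K$ over $Z$ and all constraints over $Z$. Let $\Lambda(Z)$ be the set of admissible assignments. We call $Z$ *settled* if there is a set $\Lambda$ of at most $\ell$ assignments to $Z$ such that $K$ contains every fact over $Z$ that holds throughout $\Lambda$.

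Subsets of settled sets are settled. Both $\Lambda(Z)$ and the property of being settled depend only on the facts of $K$ over $Z$.

**Lemma 7 (Decoding).** *Let $x^t$ lie in a scope, and let $\Theta\subseteq[M]^k$ satisfy $|\Theta|\ge\rho M^k$. Suppose that for every $\tau\in\Theta$ the set $K$ contains one of the facts $\chi_\tau(x^t)=0$ and $\chi_\tau(x^t)=1$. Then $x^t$ is settled and $|\Lambda(x^t)|\le\ell$.*

**Lemma 8 (Propagation).** *Let $\operatorname{Var}(J)$ lie in a scope, let $t=\max J$, and suppose that $x^t$ is settled. Then $\operatorname{Var}(J)$ is settled, and the facts of $K$ over $\operatorname{Var}(J)$ are determined by $\Lambda(x^t)$.*

## 7 A Family of Hard Graphs

We first arrange the facts on a tree, then express closedness by Horn rules, and finally express the rules by geodesics. The resulting graph does not depend on the seed.

**The tree.** Take the complete ordered $B$-ary tree of depth $L$, with leaves $1,\dots,T$. We call its vertices *nodes*, and count each node among its own ancestors. Let the leaves below a node $u$ be $\operatorname{lo}(u)+1,\dots,\operatorname{hi}(u)$. Define
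$$J(u)=\{\operatorname{hi}(u)\}\cup\{\operatorname{lo}(w): w\text{ an ancestor of }u\},\qquad X_u=\operatorname{Var}(J(u)).$$
The scopes of an internal node $u$ are the sets $\operatorname{Var}(J(u)\cup J(w)\cup J(w'))$, where $w,w'$ range over its children. A leaf $u$ has the single scope $X_u$. In every scope of $u$ the largest time is $\operatorname{hi}(u)$.

**Lemma 9.** *One can assign tuples $\tau_{u,1},\dots,\tau_{u,D}\in[M]^k$ to each node $u$ so that any $M^k$ nodes together receive at least $\rho M^k$ distinct tuples.*

Fix such an assignment. A *tag* of a non-root node $u$ specifies a value for each parity
$$\chi_{\tau_{u,j}}\big(x^{\operatorname{lo}(w)}\big),\qquad j\in[D],\quad w\text{ a non-root ancestor of }u .$$
A node has at most $2^{LD}$ tags. A *copy* of $u$ is a choice of one tag for every non-root ancestor of $u$. The copies form a tree $\mathcal T$, in which the parent of a copy is obtained by forgetting its last tag. Each node has at most $2^{L^2D}=B$ copies, and each copy has at most $B^2$ children.

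A copy $a$ inherits $\operatorname{lo}(a)$, $\operatorname{hi}(a)$, $J(a)$, $X_a$ and the scopes from its node. Its *facts* are the facts over these scopes. If $a$ is not the root, $\operatorname{tag}(a)$ denotes its last tag, viewed as a set of facts over $X_a$.

A *state* consists of a nonempty connected set $Q$ of copies and a closed set $K_a$ of facts for each $a\in Q$. For every $a\in Q$ and every child $c$ of $a$ we require:

- **(S1)** $c\in Q$ if and only if $\operatorname{tag}(c)\subseteq K_a$;
- **(S2)** if $c\in Q$, then $K_a$ and $K_c$ contain the same facts over $X_c$.

The *top* of the state is its highest copy. Each seed $\sigma$ defines a state whose top is the root. Here $Q$ consists of the copies all of whose tags are true under the assignment given by $\sigma$, and $K_a$ consists of the true facts of $a$. This state contains exactly one copy of every node.

**The rules.** For a copy $a$, collect the following sets of facts in a family $\mathcal F_a$:

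- all singletons, and the premise set of every inference;
- for every child $c$, the set $\operatorname{tag}(c)$ and the sets $\operatorname{tag}(c)\cup\{f\}$ with $f$ over $X_c$.

Order each of these sets and add its nonempty prefixes to $\mathcal F_a$. For every $F\in\mathcal F_a$ with $|F|\ge2$, we can then fix a partition into two members $F_1,F_2\in\mathcal F_a$.

The copy $a$ has its own *atoms*, each labeled by a set of facts. Every $F\in\mathcal F_a$ is an atom with label $F$. For each child $c$ there are further atoms, the *ports to $c$*. These are $\langle c\rangle$, with label $\operatorname{tag}(c)$, and $\langle c,f\rangle$, with label $\operatorname{tag}(c)\cup\{f\}$, for each fact $f$ over $X_c$. The *rules* of $a$ are the following, omitting any of the form $\alpha\to\alpha$:

- $F\to F_1$, $\;F\to F_2$ and $F_1\wedge F_2\to F$, for every fixed partition;
- $F\to\{f\}$, for every inference $F\vdash f$;
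- $\alpha\to\{\top\}$, for every atom $\alpha$;
- $\alpha\to F$ and $F\to\alpha$, for every port $\alpha$ with label $F$.

**The graph.** For every copy $a$ we create the following vertices.

- *Points:* two *twins* $\alpha,\alpha'$ for each atom $\alpha$, and one further point $*$.
- A *hub* $o_a$, adjacent to all points of $a$.
- *Lines*, each adjacent to three points of $a$. There is a line on $\{\alpha,\alpha',*\}$ for each atom, a line on $\{\alpha,\alpha',\beta\}$ for each rule $\alpha\to\beta$, and a line on $\{F_1,F_2,F\}$ for each fixed partition.
- *Links:* for every child $c$ and fact $f$ over $X_c$, one link adjacent to the point $\langle c,f\rangle$ of $a$ and the point $\{f\}$ of $c$, and another link adjacent to their twins.

These vertices form the *bag* $V_a$. Finally, for each child $c$ of $a$, we join $o_c$ to $\langle c\rangle$ and $\langle c\rangle'$. The resulting graph $G$ is bipartite, with the points on one side. Let $V_{\le a}$ be the union of the bags in the subtree of $\mathcal T$ rooted at $a$.

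**Lemma 10 (Size).** *If $A$ is large enough, then $M^k\le B$, every bag has at most $B^3$ vertices, and $B^L\le n\le2B^{L+4}$. The diameter of $G$ is at most $4L+4$, and its maximum degree and treewidth are at most $2B^3$.*

For a set $C$ of vertices, let $K_a(C)$ be the set of facts $f$ such that the point $\{f\}$ of $a$ belongs to $C$. The following lemma is all that we need to know about the convex sets of $G$. It is proved in Appendix B.

**Lemma 11 (States and convex sets).**

*(a) For every state whose top is the root, there is a convex set $C$ with $K_a(C)=K_a$ for $a\in Q$ and $C\cap V_a=\emptyset$ for $a\notin Q$.*

*(b) Let a convex set $C$ meet $V_{\le b}$ and $V_{\le c}$, where $b,c$ are distinct children of a copy $v$. Then the copies $a$ in the subtree of $v$ with $C\cap V_a\neq\emptyset$, together with the sets $K_a(C)$, form a state with top $v$. For each of them, $K_a(C)$ determines $C\cap V_a$.*

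## 8 Bounding the Number of Convex Sets

We first show that a short list for a key determines a state on all earlier sibling subtrees. For two children $b,c$ of the same copy, say that $b$ *precedes* $c$ if $\operatorname{hi}(b)\le\operatorname{lo}(c)$. Either one of them precedes the other, or they are copies of the same node.

**Lemma 12 (Rigidity).** *Let $b,c$ be children of $v$, with $b$ preceding $c$. Consider two states with top $v$. Suppose that in both of them $x^{\operatorname{lo}(c)}$ is settled at $v$, with the same admissible assignments. Then the states coincide on the subtree of $b$.*

*Proof.* Call a copy $a$ *ready* if its parent belongs to both states, the two closed sets of the parent contain the same facts over $X_a$, and $X_a$ is settled there.

Apply Lemma 8 at $v$ to $J=J(b)\cup\{\operatorname{lo}(c)\}$. The set $\operatorname{Var}(J)$ lies in a scope of $v$, and $\max J=\operatorname{lo}(c)$. So $b$ is ready.

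Now let $a$ be ready. By (S1), it belongs to both states or to neither. In the latter case its whole subtree is absent from both. In the former case, (S2) shows that $x^{\operatorname{hi}(a)}$ is settled at $a$ in both states, with the same admissible assignments. By Lemma 8, every scope of $a$ is settled and carries the same facts in both states. Thus the two closed sets at $a$ are equal, and all children of $a$ are ready. The claim follows by induction down the tree. ∎

**Proposition 13.** *The VC dimension of $\mathcal C(G)$ is at most $B^9$.*

*Proof.* Let $S$ be shattered. Call a copy $a$ *heavy* if $|S\cap V_{\le a}|\ge B^5$. We claim:
$$\text{if $b,c$ are children of $v$, $b$ precedes $c$, and $c$ is heavy, then }|S\cap V_{\le b}|\le\ell+1.\tag{1}$$

Suppose instead that $y_0,\dots,y_{\ell+1}\in S\cap V_{\le b}$ are distinct. For $0\le i\le\ell+1$ let
$$C_i=\operatorname{conv}\big((S\cap V_{\le c})\cup\{y_0,\dots,y_i\}\big).$$
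By Lemma 11(b), each $C_i$ defines a state with top $v$.

The bags of all copies of one node hold at most $B^4$ vertices. Hence $S\cap V_{\le c}$ meets bags of copies of at least $B\ge M^k$ different nodes. Let $a$ be one of these copies. It belongs to the state of $C_i$, so by (S1) the closed set of its parent contains $\operatorname{tag}(a)$. In particular, that set contains a value for $\chi_\tau(x^{\operatorname{lo}(c)})$ for each tuple $\tau$ assigned to the node of $a$.

The block $x^{\operatorname{lo}(c)}$ is contained in $X_e$ for every copy $e$ in the subtree of $c$. By (S2), these parity facts therefore pass up to $K_v(C_i)$. Lemmas 9 and 7 now show that $x^{\operatorname{lo}(c)}$ is settled at $v$, and that its set $\Lambda_i$ of admissible assignments has at most $\ell$ members.

The sets $C_i$ increase, so $\Lambda_0\supseteq\dots\supseteq\Lambda_{\ell+1}$. Thus $\Lambda_{i-1}=\Lambda_i$ for some $i\ge1$. By Lemmas 12 and 11(b), the sets $C_{i-1}$ and $C_i$ agree on $V_{\le b}$. Hence $y_i\in C_{i-1}\subseteq\operatorname{conv}(S\setminus\{y_i\})$, which is impossible for a shattered set. This proves (1).

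Since $B^5>\ell+1$, claim (1) shows that the heavy children of any one copy are all copies of a single node. There are thus at most $2^{LD}$ of them. The parent of a heavy copy is heavy, so there are at most $2^{L^2D}=B$ heavy copies at each depth.

If the root is not heavy, then $|S|<B^5$. Otherwise, each vertex of $S$ lies in the bag of a heavy copy, or in $V_{\le a}$ for a non-heavy child $a$ of a heavy copy. Therefore
$$|S|\le(L+1)B\,\big(B^3+B^2\cdot B^5\big)\le B^9 .\qquad∎$$

## References

- I. Attias, S. Hanneke, A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. *NeurIPS*, 2025.
- A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 1994.
- M. Bressan, E. Esposito, M. Thiessen. Efficient algorithms for learning monophonic halfspaces in graphs. *COLT*, 2024.
- M. Bressan, V. Chepoi, E. Esposito, M. Thiessen. Efficient algorithms for learning and compressing monophonic halfspaces in graphs. arXiv:2506.23186, 2025.
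- N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon. Oracles and queries that are sufficient for exact learning. *J. Comput. Syst. Sci.*, 1996.
- M. Bun. A computational separation between private learning and online learning. *NeurIPS*, 2020.
- V. Chepoi. Separation axiom $S_3$ for geodesic convexity in graphs. arXiv:2405.07512, 2024.
- M. Darnstädt. The optimal PAC bound for intersection-closed concept classes. *Inf. Process. Lett.*, 2015.
- S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.
- M. Dourado, F. Protti, J. Szwarcfiter. Complexity results related to monophonic convexity. *Discrete Appl. Math.*, 2010.
- P. Duchet. Convex sets in graphs, II. Minimal path convexity. *J. Combin. Theory B*, 1988.
- T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.*, 1998.
- R. Gallager. Low-density parity-check codes. *IRE Trans. Inf. Theory*, 1962.
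- O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *J. ACM*, 1986.
- J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- E. Hazan, T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- M. Herbster, M. Pontil, L. Wainer. Online learning over graphs. *ICML*, 2005.
- S. Kakade, A. Kalai. From batch to transductive online learning. *NIPS*, 2005.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- N. Nair. Halfspace separation in geodesic convexity. arXiv:2604.16159, 2026.
- F. Seiffarth, T. Horváth, S. Wrobel. Maximal closed set and half-space separations in finite closure systems. *Theor. Comput. Sci.*, 2023.
- M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
- G. Sokolov, M. Thiessen, M. Akhmejanova, F. Vitale, F. Orabona. Self-directed node classification on graphs. *ALT*, 2025.
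- M. Thiessen, T. Gärtner. Active learning of convex halfspaces on graphs. *NeurIPS*, 2021.
- M. Thiessen, T. Gärtner. Online learning of convex sets on graphs. *ECML PKDD*, 2022.
- L. Trevisan. List-decoding using the XOR lemma. *FOCS*, 2003.
- C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

## Appendix A. Proofs of Auxiliary Lemmas

**Proof of Lemma 1.** We use the tree of Goldreich et al. (1986). Let $h=\log T$, so that $h\le\lambda$ for large $\lambda$. Label the root of a complete binary tree of depth $h$ by $\sigma$. Obtain the labels of the two children of a vertex by applying a length-doubling pseudorandom generator to its label.

For $t\ge1$, the key $\pi_t$ starts with the first bit of the label of leaf $t$. It then lists the root labels of the at most $h$ maximal subtrees whose leaves lie in $\{1,\dots,t\}$, and is padded with zeros. The key $\pi_0$ is zero. Computing $\pi_s$ from $\pi_t$ takes $O(h^2)$ applications of the generator, which proves (a).

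For (b), consider the path from the root to leaf $t$. The key $\pi_{t-1}$ is efficiently computable from the labels of the left siblings of the vertices on this path. Replace the $h$ applications of the generator along the path by uniform strings, one at a time from the top. Each replacement changes the success probability of a polynomial-size predictor negligibly. At the end, the label of leaf $t$ is uniform and independent of $\pi_{t-1}$. The bound holds for all $t$ at once because the best $t$ for each $\lambda$ can be hard-wired. ∎

**Proof of Lemma 2.** Take five independent uniform partitions of $[M]$ into parts of size ten, and let the parts be the checks. Fix a set of $j\le M/5$ coordinates. If no part of a given partition meets it exactly once, then it meets at most $j/2$ parts. This has probability at most
$$\binom{M/10}{\lfloor j/2\rfloor}\Big(\frac{5j}{M}\Big)^j\le\Big(\frac{5ej}{M}\Big)^{j/2}.$$
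The probability that this happens in all five partitions for some $j$-set is at most $(eM/j)^j(5ej/M)^{5j/2}$. For a small enough absolute constant $\gamma$, this is at most $4^{-j}$ whenever $j\le\gamma M$. The sum over $j\ge1$ is less than one. ∎

Lemmas 7 and 8 rest on one more statement. Fix a closed set $K$, a scope $Y$, and $Z\subseteq Y$. A variable $y\in Y\setminus Z$ is *forced by* $Z$ if there is a set $R_0\subseteq Y$, with $y\in R_0$ and $|R_0|\le\ell$, such that any two admissible assignments to $R_0$ that agree on $R_0\cap Z$ also agree on $y$.

**Lemma 14.** *Let $Z$ be settled.*

*(a) We have $|\Lambda(Z)|\le\ell$, and the facts of $K$ over $Z$ are exactly those that hold throughout $\Lambda(Z)$.*

*(b) For $R\subseteq Z$, every member of $\Lambda(R)$ extends to a member of $\Lambda(Z)$.*

*(c) If $y$ is forced by $Z$, then $Z\cup\{y\}$ is settled.*

*Proof.* Let $\Lambda$ be a set of assignments of minimum size that witnesses that $Z$ is settled. We use two observations.

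(i) *For any $R\subseteq Y$, every $\eta\in\Lambda(R)$ agrees on $R\cap Z$ with a member of $\Lambda$.* Otherwise, choose for each member of $\Lambda$ a variable of $R\cap Z$ on which it differs from $\eta$. The statement "some chosen variable differs from its value in $\eta$" involves at most $\ell$ variables and holds throughout $\Lambda$. So it is a fact of $K$ over $R$. But $\eta$ violates it. If $\Lambda$ is empty, the same argument applies with the constant false fact.

(ii) *If $R\subseteq Y$ and $|R|\le2\ell$, then every fact over $R$ that holds throughout $\Lambda(R)$ belongs to $K$.* This is the inference whose premises are all facts of $K$ over $R$.

By (i), $\Lambda(Z)\subseteq\Lambda$. Suppose that a member of $\Lambda$ violates some $g$, where $g$ is a constraint over $Z$ or a fact of $K$ over $Z$. Let $\Lambda'\subsetneq\Lambda$ consist of the members satisfying $g$. Let $f$ be a fact over $Z$ that holds throughout $\Lambda'$, and let $R$ consist of the variables of $f$ and $g$. By (i), every $\eta\in\Lambda(R)$ is the restriction of a member of $\Lambda$. That member satisfies $g$, and hence $f$. By (ii), $f\in K$. So $\Lambda'$ is a smaller witness, a contradiction. Thus $\Lambda=\Lambda(Z)$, which proves (a). Part (b) now follows from (i).

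For (c), extend each $\xi\in\Lambda$ to $y$ as follows. Use the value that $y$ takes in the admissible assignments to $R_0$ that agree with $\xi$ on $R_0\cap Z$, or zero if there are none. Call the resulting set $\Lambda^+$. Let $f$ be a fact over $Z\cup\{y\}$ that holds throughout $\Lambda^+$, and let $R$ consist of $R_0$ and the variables of $f$.

Any $\eta\in\Lambda(R)$ agrees on $R\cap Z$ with some $\xi\in\Lambda$. Its restriction to $R_0$ is admissible, so it also agrees on $y$ with the extension of $\xi$. Hence $\eta$ satisfies $f$, and (ii) gives $f\in K$. ∎

**Proof of Lemma 7.** Form a graph on $[M]$ by joining $i$ and $i'$ whenever two tuples of $\Theta$ differ in exactly one position, where their entries are $i$ and $i'$. Let $W$ be the union of the components with fewer than $M/r$ elements. We claim that $|W|\le\gamma M$.

Suppose not. Then at most $(1-\gamma)^kM^k\le\rho M^k/2$ tuples have no entry in $W$. Now fix a position $j$ and the entries in all other positions. The values that complete these entries to a tuple of $\Theta$ lie in a single component, so fewer than $M/r$ of them lie in $W$. Summing over the other entries and over $j$ gives $|\Theta|<(\rho/2+k/r)M^k=\rho M^k$, a contradiction.

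There are at most $r$ components outside $W$. Choose one variable of $x^t$ from each. The chosen set has at most $2^r=\ell$ assignments, and only $\top$ holds on all of them, so it is settled.

If $i$ and $i'$ are adjacent, two parity facts of $K$ fix $x^t_i\oplus x^t_{i'}$, and together they involve at most $k+1\le\ell$ variables. Hence either of these two variables is forced by any set that contains the other. By Lemma 14(c), the set $\{x^t_i:i\notin W\}$ is settled.

At most $\gamma M$ coordinates remain. As long as any remains, Lemma 2 provides a check containing exactly one of them, and this check forces it. So $x^t$ is settled, and Lemma 14(a) bounds $|\Lambda(x^t)|$. ∎

**Proof of Lemma 8.** Start from $x^t$. Add the gates of the circuits $\Gamma_{t,s}$ with $s\in J$, then the blocks $x^s$, and then the gates of the remaining circuits, always in topological order. Each new variable is determined from earlier ones by a single constraint. By Lemma 14(c), $\operatorname{Var}(J)$ is settled.

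The same order shows that every assignment to $x^t$ has at most one extension satisfying the constraints over $\operatorname{Var}(J)$. Members of $\Lambda(\operatorname{Var}(J))$ restrict to members of $\Lambda(x^t)$, and by Lemma 14(b) every member of $\Lambda(x^t)$ arises in this way. Hence $\Lambda(\operatorname{Var}(J))$ is exactly the set of constraint-satisfying extensions of members of $\Lambda(x^t)$. By Lemma 14(a), this set determines the facts of $K$ over $\operatorname{Var}(J)$. ∎

**Proof of Lemma 9.** Choose all tuples independently and uniformly. There are at most $2T$ nodes, and $\rho^D=T^{-2}$. The probability that some set of fewer than $\rho M^k$ tuples contains all tuples of some $M^k$ nodes is at most
$$2^{M^k}(2T)^{M^k}\rho^{DM^k}=(4/T)^{M^k}<1.\qquad∎$$

## Appendix B. Missing Details for Section 7

### B.1 Proof of Lemma 10

A copy has at most $B^2$ scopes, each with $\lambda^{O(1)}$ variables. Since $\ell$ is constant, each scope contributes $\lambda^{O(1)}$ facts and inferences. The copy has at most $B^2$ children, each contributing $\lambda^{O(1)}$ ports. For large $\lambda$, every label has at most $\lambda$ facts, so adding prefixes costs a factor of at most $\lambda$.

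A bag therefore has at most $B^2\lambda^{O(1)}$ vertices, with an exponent independent of $A$. Choose $A$ so that this is at most $B^3$ and $M^k\le B$. The number of copies lies between $T$ and $2TB$, which gives the bounds on $n$.

Every vertex is within distance two of the hub of its bag, and hubs of adjacent copies are at distance two. This bounds the diameter. A vertex has at most two neighbours outside its bag, which bounds the degree. Taking the union of each bag with the bag of its parent gives a tree decomposition. ∎

### B.2 Rules and lines

A set of points of a copy $a$ is *line-closed* if it contains all three points of a line whenever it contains two. For a closed set $K$ of facts of $a$, let $P(K)$ consist of $*$ and both twins of every atom whose label is contained in $K$.

**Lemma 15.** *Fix a copy $a$.*

*(a) The nonempty sets of atoms closed under the rules are exactly the sets $\{\alpha:\operatorname{label}(\alpha)\subseteq K\}$ with $K$ closed.*

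*(b) The line-closed sets containing a pair of twins are exactly the sets $P(K)$ with $K$ closed.*

*Proof.* (a) Sets of the stated form obey all rules and contain $\{\top\}$. Conversely, let $P$ be nonempty and closed under the rules, and put $K=\{f:\{f\}\in P\}$. By induction on $|F|$, the partition rules give $F\in P$ if and only if $F\subseteq K$. A port lies in $P$ exactly when its label does. The remaining rules say that $K$ is closed.

(b) By (a), the set $P(K)$ contains at most one point or all three points of every line. Conversely, let $P$ be line-closed and contain a pair of twins. Then $*\in P$, so $P$ contains both twins of each atom or neither. The other lines now enforce the rules, and (a) applies. ∎

### B.3 Proof of Lemma 11(a)

For each $a\in Q$, put $o_a$ and the points $P(K_a)$ into $C$. Then add every line and every link all of whose neighbours have been included. The following properties hold.

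1. A line with two neighbours in $C$ belongs to $C$, by Lemma 15.
2. A link or hub with a neighbour in $C$ belongs to $C$, by (S1), (S2) and the fact that $Q$ is closed under taking parents.
3. If $o_a\in C$ and $a$ is not the root, then $\langle a\rangle,\langle a\rangle'\in C$, by (S1).

Suppose $C$ is not convex. Then some geodesic has its ends $z_1,z_2$ in $C$ and a nonempty interior disjoint from $C$. Neither end is a line or a link, since all neighbours of these lie in $C$. Let $z_i\in V_{a_i}$. Put $e_i=0$ if $z_i$ is a hub, and $e_i=1$ if it is a point.

If $z_1$ is a hub, then by property 3 the next vertex is a point of $a_1$. If $z_1$ is a point, then by property 2 the next vertex is a line of $a_1$. By property 1, the vertex after that is a point of $a_1$ outside $C$. In both cases, the first interior point of the path belongs to $a_1$ and is reached after $1+e_1$ steps. Symmetrically, the last interior point belongs to $a_2$ and lies $1+e_2$ steps from $z_2$.

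Two points with a common neighbour belong to equal or adjacent copies. Hence the path has length at least
$$2+e_1+e_2+2\operatorname{dist}_{\mathcal T}(a_1,a_2).$$
However, walking from hub to hub joins $z_1$ to $z_2$ in $e_1+e_2+2\operatorname{dist}_{\mathcal T}(a_1,a_2)$ steps. This is a contradiction. ∎

### B.4 Proof of Lemma 11(b)

Call a copy *active* if $C$ contains its hub and a pair of its twins. We use the word port also for the two points of a port atom. For every non-root copy $e$, the ports to $e$ separate $V_{\le e}$ and the links to $e$ from the rest of $G$.

**The copy $v$ is active.** Take $y\in C\cap V_{\le b}$ and $z\in C\cap V_{\le c}$, and consider any path from $y$ to $z$. The first port to $b$ on this path is entered either from $o_b$, or through a link from a point of $b$. Points of $b$ are adjacent to $o_b$. So in both cases this port is reached after at least $\operatorname{dist}(y,o_b)+1$ steps.

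Likewise, the last port to $c$ is at least $\operatorname{dist}(z,o_c)+1$ steps from the end. It is a different point and occurs later, so at least two steps lie between these ports. Thus
$$\operatorname{dist}(y,z)\ge\operatorname{dist}(y,o_b)+4+\operatorname{dist}(o_c,z).$$
The route through $o_b,\langle b\rangle,o_v,\langle c\rangle,o_c$ attains this bound, and so does the route with $\langle b\rangle'$ in place of $\langle b\rangle$. Hence $o_v,\langle b\rangle,\langle b\rangle'\in C$.

**The points and lines of an active copy.** Let $a$ be active. A line of $a$ lies on a geodesic between any two of its points. Each of its points lies on a geodesic between the line and $o_a$. So the points of $a$ in $C$ form a line-closed set, and a line belongs to $C$ exactly when its three points do. By Lemma 15, $K_a(C)$ is closed and determines which points and lines of $a$ lie in $C$.

**The children of an active copy.** Let $a$ be active, and let $e$ be a child of $a$.

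Suppose first that $\operatorname{tag}(e)\not\subseteq K_a(C)$. Then $C$ contains no port to $e$. Since $C$ induces a connected subgraph and contains $o_a$, it contains no link to $e$ and no vertex of $V_{\le e}$.

Suppose now that $\operatorname{tag}(e)\subseteq K_a(C)$. Then $C$ contains $\langle e\rangle$ and $\langle e\rangle'$, and hence their common neighbour $o_e$. Let a link $m$ join a point $p$ of $a$ to a point $q$ of $e$. The paths $p,m,q,o_e$ and $q,m,p,o_a$ are geodesics, because their ends are nonadjacent and lie on opposite sides of the bipartition. Therefore $C$ contains all of $p,m,q$ or none of them.

Applied to the two links for $\top$, this shows that $e$ is active. Applied to the other links, it shows that $K_a(C)$ and $K_e(C)$ contain the same facts over $X_e$.

In both cases, a link to $e$ lies in $C$ exactly when its port does. So $K_a(C)$ determines all of $C\cap V_a$. Induction down from $v$ gives (S1) and (S2). ∎

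## Appendix C. Online Learning

### C.1 Proof of Theorem 4

Take one graph $G$ from Section 7 for every large power of two $\lambda$. By Lemma 10 and the choice of $L$, we have $n^\varepsilon\ge B^{10}$. Proposition 13 gives
$$\log|\mathcal C(G)|\le B^9\log(n+1)=O(B^9\log B),\tag{2}$$
which is at most $B^{10}$ for large $\lambda$. Together with Lemma 10, this proves (a).

The sequence has $T$ phases. Phase $t$ runs through the copies of leaf $t$ in a fixed order, and presents the point $\{x^t_1=1\}$ of each. Choose $\sigma$ uniformly. The target is the convex set that Lemma 11(a) associates with the state of $\sigma$.

Let $\beta_t$ be the first bit of $\pi_t$, which is the value of $x^t_1$. If $\beta_t=0$, all labels in phase $t$ are zero. If $\beta_t=1$, exactly one of them is one, namely the label at the copy whose tags are true. The labels of all earlier phases depend only on $x^0,\dots,x^{t-1}$. By Lemma 1(a), they can be computed from $\pi_{t-1}$ by a circuit of polynomial size.

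Given an efficient learner, we predict $\beta_t$ from $\pi_{t-1}$ as follows. Simulate the learner on the first $t-1$ phases with the true labels. Then simulate phase $t$, reporting the label zero in every round. Output one if and only if the learner predicts one at least once during this phase.

Couple the simulation with the real run by using the same random bits. Suppose the real run makes no mistake in phase $t$. If $\beta_t=0$, the two runs coincide and the output is zero. If $\beta_t=1$, they coincide up to and including the prediction at the positive vertex, and the output is one. In both cases the output is $\beta_t$.

Since $n=\mathrm{poly}(\lambda)$, the predictor is a circuit of polynomial size, with the graph, the sequence and the advice hard-wired. Its random bits can be fixed without lowering its success probability. By Lemma 1(b), for large $\lambda$ each phase therefore contains a mistake with probability at least $1/3$. Averaging over $\sigma$, some target causes at least $T/3$ expected mistakes. Finally, $n\le B^{L+5}$ gives
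$$n^{1-\varepsilon}\le B^{(L+5)(1-10/L)}\le B^{L-5}\le T/3.\tag{3}$$
This proves (b). ∎

### C.2 Proof of Theorem 6

**Models.** Take the atoms and rules of all copies. For every copy $a$, child $c$ of $a$ and fact $f$ over $X_c$, add rules in both directions between the atom $\langle c,f\rangle$ of $a$ and the atom $\{f\}$ of $c$. A *model* is a set of atoms closed under all these rules.

Given a nonempty model, let $Q$ consist of the copies that have an atom in it. Lemma 15(a) provides a closed set $K_a$ for each $a\in Q$. The new rules for $f=\top$ show that $Q$ is closed under taking parents and satisfies (S1). The other new rules give (S2). Conversely, every state whose top is the root gives a model. By Lemma 11(a), there are thus at most $|\mathcal C(G)|$ models.

**Triples.** Let $\Omega$ consist of all atoms and two new elements $\mathbf 0,\mathbf 1$. Form the following triples of distinct elements:

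- $(\mathbf 0,\alpha,\mathbf 1)$ for every atom $\alpha$;
- $(\alpha,\beta,\mathbf 1)$ for every rule $\alpha\to\beta$;
- $(F_1,F,F_2)$ for every rule $F_1\wedge F_2\to F$.

Call $P\subseteq\Omega$ *valid* if no triple has its outer entries on one side of $P$ and its middle entry on the other. A valid set that does not separate $\mathbf 0$ from $\mathbf 1$ is $\emptyset$ or $\Omega$. If $\mathbf 1\in P$ and $\mathbf 0\notin P$, then $P$ is valid exactly when $P\setminus\{\mathbf 1\}$ is a model. Indeed, the triples express the rules, and their only further requirement is that $F_1,F_2\notin P$ imply $F\notin P$, which follows from the rule $F\to F_1$.

**The graph.** Let $G'$ consist of a clique on $\Omega$ and one *gadget* for each triple $(p_1,p_2,p_3)$. The gadget is a path $q_1,q_2,q_3$ of new vertices, attached by the *vertical* edges $q_ip_i$. Let $\phi$ map each $q_i$ to $p_i$ and fix $\Omega$. The graph $G'$ has diameter three. There is at most one triple for each line or link of $G$, so the number $n'$ of vertices of $G'$ satisfies $B^L\le n'\le4n\le B^{L+5}$.

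If $P$ is valid, then $\phi^{-1}(P)$ is a halfspace. To see this, take $y,z$ on the same side. If they lie in one gadget and are distinct and nonadjacent, their only geodesic is $q_1,q_2,q_3$, and validity applies. If they do not lie in a common gadget, let $j\in\{0,1,2\}$ be the number of them outside $\Omega$. Every path between them uses at least $j$ vertical edges, and $\operatorname{dist}(y,z)\le j+1$. So a geodesic has at most one non-vertical edge, and $\phi$ maps all its vertices to $\phi(y)$ or $\phi(z)$.

Conversely, let $H$ be a halfspace. If $H$ does not split $\Omega$, then the side that avoids $\Omega$ is empty or connected, so it lies within one gadget. Suppose $H$ splits $\Omega$. For a gadget vertex $q$, choose $p\in\Omega$ on the side opposite to $\phi(q)$. The path $q,\phi(q),p$ is a geodesic, so $q$ is on the same side as $\phi(q)$. Thus $H=\phi^{-1}(P)$ for $P=H\cap\Omega$, and $P$ is valid because the gadget paths are geodesics.

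It follows that $|\mathcal H(G')|\le2(|\mathcal C(G)|+8n')$. By (2), $\log|\mathcal H(G')|\le B^{10}\le(n')^\varepsilon$ for large $\lambda$.

**Consistency checking.** The set $\Omega$ consists of the vertices of degree at least four, so $\phi$ and the triples can be read off $G'$. The checker tests the following candidates, and their complements, for being consistent halfspaces. First, it tests every subset of every gadget, including $\emptyset$. Second, for each of the two label classes $U$ of the sample and each $p\in\Omega$, it computes the smallest set $P'\supseteq\phi(U)\cup\{p\}$ that contains the middle entry of a triple whenever it contains the outer ones. It then tests $\phi^{-1}(P')$.

Suppose a consistent halfspace is not of the first kind. One of its sides is then $\phi^{-1}(P)$, where $P$ is valid, $\mathbf 1\in P$ and $\mathbf 0\notin P$. Take $p=\mathbf 1$, and let $U$ be the label class on this side. Then $P'\subseteq P$, and $P'\setminus\{\mathbf 1\}$ is a model. So $\phi^{-1}(P')$ is a halfspace that contains $U$ and avoids the other class. This proves (a).

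**Mistakes.** Use the sequence from Appendix C.1, with each point replaced by its atom in $\Omega$. For a seed $\sigma$, let the target be $\phi^{-1}(P)$, where $P$ consists of $\mathbf 1$ and the model given by the state of $\sigma$. The labels are the same as in Appendix C.1. The same predictor therefore shows that some target causes at least $T/3$ expected mistakes. Inequality (3) holds with $n'$ in place of $n$, which proves (b). ∎

### C.3 Proof of Proposition 3

(a) The class is closed under intersection, and hulls can be computed in polynomial time. Returning the hull of the positive examples achieves the stated sample complexity for every intersection-closed class (Darnstädt, 2015).

(b) Predict with the hull of the positive vertices seen so far. Condition on the set of the first $i$ vertices. Round $i$ is a mistake only if its vertex is positive and lies outside the hull of the other positive vertices of this set. The vertices with this property form a shattered set, so the probability of a mistake is at most $d/i$. Summing over $i\le n$ gives the bound.

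(c) The monophonic hull of a set is the union of the hulls of its subsets of size at most two (Duchet, 1988). These hulls are computable in polynomial time (Dourado et al., 2010). A minimal generating set of the target is shattered, so it has at most $d_m$ elements. The target is therefore a union of at most $d_m^2$ out of at most $n^2$ known sets. Winnow learns such a union in polynomial time with $O(d_m^2\log n)$ mistakes (Littlestone, 1988). This is the way Bressan et al. (2024) use Winnow for monophonic halfspaces. ∎
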